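# SUFFICIENT CONDITIONS OF ARBITRARY ORDER FOR A RELATIVE MINIMUM IN THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1942 McShane⁽¹⁾ showed that the multipliers in a sufficiency theorem for the problem of Bolza may depend on the variation. Under the usual rank condition, an arc gives a proper weak relative minimum if each non-null admissible variation has a positive second variation for some multipliers satisfying the Euler, transversality and strengthened Clebsch conditions. Normality is not required. Myers and Hestenes⁽²⁾ carried the result over to strong minima.

The theory of Levitin, Milyutin and Osmolovskii and its successors⁽³⁾ added inequality constraints and discontinuous controls. It also showed that hypotheses of this kind are equivalent to a quadratic lower bound for the amount by which a neighboring arc raises the cost or violates the constraints. Arutyunov⁽⁴⁾ narrowed the remaining gap from the side of the necessary conditions. These second order tests cannot detect a minimum at which the cost grows more slowly than quadratically, as may happen when the ends of the arc are conjugate. The abstract scheme of Levitin, Milyutin and Osmolovskii admits other orders, but its conditions then refer to all sequences of comparison arcs.

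Here we extend McShane's theorem to every order. The variation is replaced by a formal power series of variations, and the second variation by the first one that does not vanish. The multipliers still depend on the variation, and no uniformity is asked of them. We keep the rank condition, take the reference arc to be of class $C^1$, and consider equality constraints only.

For data of class $C^\kappa$ the new condition gives a proper weak minimum with growth of order $\kappa$. It is *equivalent* to a lower bound of order $\kappa$ for the violation, together with a quadratic lower bound in the distance from some compact set. The case $\kappa=2$ is McShane's theorem with its known converse. For analytic data no bound on the order need be assumed. With a strict Weierstrass condition the minimum is strong, among arcs whose elements lie in a given compact set. Minima without the quadratic bound, such as that of $\int\dot y^4dt$, are not covered.

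For a single functional, a degenerate critical point is classically studied by reduction to finitely many variables, where one can test along analytic arcs⁽⁵⁾. We use such a reduction, and also McShane's device of passing to the weak limit of normalized differences. The new difficulty is that no reduction is available in advance. Its dimension may grow without bound as the multipliers approach the boundary of the cone on which the strengthened Clebsch condition holds. In §§7 and 8 we overcome this by choosing the multipliers from the singular values of the linearized problem along a supposed sequence of competitors.

⁽¹⁾ E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc. 52 (1942), 344–379.

⁽²⁾ F. G. Myers, Duke Math. J. 10 (1943), 73–97; M. R. Hestenes, Trans. Amer. Math. Soc. 60 (1946), 93–118, and 62 (1947), 509–535.

⁽³⁾ E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, Russian Math. Surveys 33:6 (1978), 97–168; A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Amer. Math. Soc., 1998; J. F. Bonnans, X. Dupuis and L. Pfeiffer, ESAIM Control Optim. Calc. Var. 20 (2014), 704–724.

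⁽⁴⁾ A. V. Arutyunov, *Smooth abnormal problems in extremum theory and analysis*, Russian Math. Surveys 67:3 (2012), 403–457.

⁽⁵⁾ For the reduction see D. Gromoll and W. Meyer, Topology 8 (1969), 361–369. T. Amdeberhan and T. H. Hà, arXiv:2609.29918, combine it with analytic arcs to compute Łojasiewicz–Simon exponents. For necessary conditions along arcs in finite dimensions see C. Cartis, N. I. M. Gould and Ph. L. Toint, arXiv:1705.07285.

**2. Statement of the problem.** We work on a fixed interval; the parametric problem is reduced to this one in §12. Let $y(t)$ be a Lipschitzian arc in $\mathbb R^n$ and $\alpha$ a finite set of parameters. The set $(y,\alpha)$ is *admissible* if

$$\phi(t,y,\dot y)=0\quad\text{for almost all }t\in[0,1],\tag{2.1}$$

$$y(0)=T^1(\alpha),\qquad y(1)=T^2(\alpha),\tag{2.2}$$

where $\phi$ has $m<n$ components. On the admissible sets we minimize

$$J(y,\alpha)=\theta(\alpha)+\int_0^1f(t,y,\dot y)\,dt.$$

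Throughout, $(y_0,\alpha_0)$ is admissible, $y_0$ is of class $C^1$, and $\phi_r(t,y,r)$ has rank $m$ along $y_0$. We write $J_0=J(y_0,\alpha_0)$. The data are defined on open sets.

The data are *of class $C^\kappa$*, where $\kappa\ge2$ is an integer, if their derivatives of order at most $\kappa$ in $y,r,\alpha$ exist and are continuous in all the variables. They are *of class $C^\omega$*, or analytic, if moreover they extend holomorphically in $y,r,\alpha$, and continuously in all the variables, to a complex neighborhood of fixed radius of $(y_0(t),\dot y_0(t),\alpha_0)$.

Let the rows of $B(t)$ be a continuous basis for the null space of $\phi_r$ along $y_0$. Near $y_0$ the equations $\phi(t,y,r)=0$, $B(t)(r-\dot y_0(t))=u$ have a unique solution $r=g(t,y,u)$. The neighboring solutions of (2.1), with their parameters, are therefore described by the free variables

$$w=(\alpha-\alpha_0,\ y(0)-y_0(0),\ u),\qquad \dot y=g(t,y,u).$$

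Let $X$ be the space of such triples with $u\in L^\infty$, with norm $\|w\|_\infty$. Let $H$ be the Hilbert space of triples with $u\in L^2$, with norm $\|w\|$. By Gronwall's inequality, near the origin of $X$ these norms are comparable with $|\alpha-\alpha_0|$ plus the norm of $y-y_0$ in $W^{1,\infty}$ and $W^{1,2}$ respectively. There is a *proper weak relative minimum* if $J>J_0$ for all admissible sets with $\|w\|_\infty$ small and $w\ne0$.

Put $d=2n+1$, $e_0=(1,0,0)\in\mathbb R^d$, and

$$\Psi(w)=\big(J-J_0,\ y(0)-T^1(\alpha),\ y(1)-T^2(\alpha)\big),\qquad \sigma(w)=\min_{b\ge0}|\Psi(w)+be_0|.$$

Up to equivalence, $\sigma$ is the violation function of Levitin, Milyutin and Osmolovskii. On admissible sets it equals $\max(J-J_0,0)$. The letters $c,C$ denote positive constants which may change from line to line.

**3. Statement of the theorems.** For a number $\lambda^0$ and a continuous row vector $\lambda(t)$ let $F=\lambda^0f+\lambda\phi$. We call $(\lambda^0,\lambda)$ *Clebsch multipliers* if $\lambda^0\ge0$ and, along $y_0$,

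$$\frac d{dt}F_r=F_y,\qquad \lambda^0\theta_\alpha+F_r(1)T^2_\alpha-F_r(0)T^1_\alpha=0,\tag{3.1}$$

$$F_{rr}[v,v]>0\quad\text{whenever }\phi_rv=0,\ v\neq0.\tag{3.2}$$

These are the Euler equations, the transversality condition and the strengthened Clebsch condition. We identify the multipliers with the row vector

$$\mu=(\lambda^0,\ F_r(0),\ -F_r(1)),\tag{3.3}$$

so that the Lagrangian of the problem is $L=\mu\Psi$.

A *formal variation* is a formal series $w(s)=sw_1+s^2w_2+\cdots$ with coefficients in $H$, not all zero. Let $l$ be the first index with $w_l\ne0$. Let $\nu$ be the first index with $w_\nu\notin X$, or $\infty$ if there is none. Counting $\omega$ as $\infty$, put

$$N=\min(\kappa l,\,2\nu).$$

Substitution in the Taylor expansion of $\Psi$ defines the coefficient $\Psi_k=(\Delta_k,\psi_k)\in\mathbb R\times\mathbb R^{2n}$ of $s^k$ in $\Psi(w(s))$ for every integer $k\le N$. Indeed, only derivatives of order at most $\kappa$ occur, and each term has at most two arguments outside $X$, which Lemma 1 will permit. We call $L_k=\mu\Psi_k$ the *$k$th variation*.

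The formal variation is *feasible through order $k$* if $\psi_1=\dots=\psi_k=0$ and the first nonzero number among $\Delta_1,\dots,\Delta_k$, if any, is negative. If $k\le N$ is the first order for which this is false, the variation *fails at $k$*. Adding $z\in X$ to $w_k$ replaces $\Psi_k$ by $\Psi_k+\Psi'(0)z$. The failure is *removable* if such a replacement restores feasibility through order $k$. A formal variation is *admissible* if it has no removable failure.

Since $\Psi'(0)X=\Psi'(0)H$, a failure with $\Psi_k\in\Psi'(0)H$ is removable. In particular, an admissible variation cannot fail at an order less than $2l$.

CONDITION $(S_\kappa)$. *For every admissible formal variation there are Clebsch multipliers for which the variations $L_k$, $k\le N$, are not all zero and the first nonzero one is positive.*

The standing assumptions of §2 apply in the following theorems. The order of abnormality is arbitrary.

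THEOREM I. *Let the data be of class $C^\kappa$, $2\le\kappa<\infty$. Then $(S_\kappa)$ holds if and only if there are $c>0$ and a compact set $\mathcal K\subset H$ such that*

$$\sigma(w)\ge c\big(\|w\|^\kappa+\operatorname{dist}_H(w,\mathcal K)^2\big)\tag{3.4}$$

*whenever $\|w\|_\infty$ is small. In particular, $(S_\kappa)$ implies that $(y_0,\alpha_0)$ gives a proper weak relative minimum, with $J-J_0\ge c\|w\|^\kappa$ on the neighboring admissible sets.*

THEOREM II. *For analytic data the following are equivalent.*

(a) *$(S_\omega)$ holds.*

(b) *$(y_0,\alpha_0)$ gives a proper weak relative minimum, and $\sigma(w)\ge c\operatorname{dist}_H(w,\mathcal K)^2$ near the origin of $X$ for some $c>0$ and some compact $\mathcal K\subset H$.*

(c) *$(S_\kappa)$ holds for some finite $\kappa$.*

Let $\Omega$ be a compact subset of the domain of $f$ and $\phi$ containing the elements $(t,y_0,\dot y_0)$. Let $\Omega_0$ be the set of $(t,r)$ with $(t,y_0(t),r)\in\Omega$ and $\phi(t,y_0(t),r)=0$. The *strict Weierstrass condition on $\Omega$* is

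$$F(t,y_0,r)-F(t,y_0,\dot y_0)-F_r(t,y_0,\dot y_0)(r-\dot y_0)>0\qquad((t,r)\in\Omega_0,\ r\ne\dot y_0(t)).$$

THEOREM III. *Let the data be of class $C^\kappa$, with $\kappa$ finite or $\omega$. Suppose $(S_\kappa)$ holds with multipliers which also satisfy the strict Weierstrass condition on $\Omega$. Then $J>J_0$ for every other admissible set whose elements lie almost everywhere in $\Omega$ and for which $\max|y-y_0|+|\alpha-\alpha_0|$ is small enough.*

**4. The derivatives of $\Psi$.** Gradients are taken with respect to the inner product of $H$.

LEMMA 1. *On a small ball about the origin of $X$ the following statements hold.*

(a) *$\Psi$ is of class $C^\kappa$, and $\nabla\Psi$ is a map of class $C^{\kappa-1}$ into $X^d$. Both are analytic if the data are.*

(b) *For $2\le i\le\kappa$,*
$$|\Psi^{(i)}(w)[z_1,\dots,z_i]|\le C_i\|z_1\|\,\|z_2\|\prod_{j>2}\|z_j\|_\infty .$$
*Also $\Psi''(w)\to\Psi''(0)$ in the norm of bilinear forms on $H$ as $\|w\|_\infty\to0$.*

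(c) *If $z$ has last component $u$, then $D\nabla\Psi(0)z=(0,0,R(t)u)+\mathcal Cz$. Here $R$ is continuous and $\mathcal C:H\to X^d$ is compact.*

For any row vector $\mu=(\mu_0,\mu_1,\mu_2)$ put $h=\mu_0f(t,y,g)+pg$, and let $\dot p=-h_y$, $p(1)=\mu_2$ along the arc determined by $w$. Integration by parts gives

$$\mu\nabla\Psi(w)=\big(\mu_0\theta_\alpha-\mu_1T^1_\alpha-\mu_2T^2_\alpha,\ \ \mu_1+p(0),\ \ h_u\big).\tag{4.1}$$

Statement (a) follows from the differentiable, or holomorphic, dependence of $y$ and $p$ on $w$.

Differentiate the equations for $y$ and $p$ in directions $z_2,\dots,z_i$ and apply Gronwall's inequality inductively. The resulting derivatives are bounded uniformly in $t$ by $C\|z_2\|\prod_{j>2}\|z_j\|_\infty$. The corresponding derivative of $h_u$ is therefore bounded by $C(|u_2(t)|+\|z_2\|)\prod_{j>2}\|z_j\|_\infty$. This proves the inequality in (b). The coefficients in the once differentiated equations converge uniformly as $\|w\|_\infty\to0$, which proves the rest of (b).

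For (c), let $\mu R=h_{uu}$ along $y_0$. The other terms in the derivative of (4.1) depend only on the variations of $\alpha,y,p$, and $W^{1,2}$ is compactly embedded in the continuous functions. This proves the lemma.

We put

$$Q(z)=\tfrac12\Psi''(0)[z,z],\qquad \Sigma_0=\{\tfrac12R(t)[\xi,\xi]:0\le t\le1,\ |\xi|=1\}\subset\mathbb R^d.$$

LEMMA 2. *A vector $\mu$ has the form (3.3), with multipliers satisfying (3.1), if and only if $\mu\Psi'(0)=0$. In that case (3.2) holds if and only if $\mu$ is positive on $\Sigma_0$, and $2\mu Q$ is the classical second variation.*

For any $\lambda(t)$ and $\lambda^0=\mu_0$ we have $h=F(t,y,g)+pg$. Hence $h_u=(F_r+p)g_u$ and $h_y=F_y+(F_r+p)g_y$. The range of $g_u$ is the null space of $\phi_r$. So $h_u=0$ along $y_0$ exactly when $p=-F_r$ for some $\lambda(t)$, which is then unique and continuous. The equation for $p$ and the vanishing of (4.1) are thus equivalent to (3.1) and (3.3). Moreover $h_{uu}=g_u^TF_{rr}g_u$.

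Finally, $\mu\Psi$ is unchanged if its integrand $\lambda^0f$ is replaced by $F$. The functional so obtained is stationary at $(y_0,\alpha_0)$ among all arcs, whether or not they satisfy (2.1). Hence $\mu\Psi''(0)$ is its second differential on the solutions of the linearized equations (2.1), and this is the second variation. The lemma follows.

Let $\Sigma\supset\Sigma_0$ be a compact set whose convex hull does not contain the origin. The convex cone $P$ generated by $\Sigma$ is closed, and $P\cap-P=\{0\}$. Let $P^+$ be the open cone of vectors $\mu$ which are positive on $\Sigma$. We shall use three facts.

(4.2) *A linear subspace which meets $P$ only at the origin is annihilated by some $\mu\in P^+$.*

(4.3) *If $z_q\rightharpoonup0$ in $H$ and $Q(z_q)\to\gamma$, then $\gamma\in P$. If $\gamma=0$, then $\|z_q\|\to0$.*

(4.4) *If $\mu\in P^+$, $z\in H$ and $\mu D\nabla\Psi(0)z\in X$, then $z\in X$.*

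For the first, separate the subspace from the convex hull of $\Sigma$. The others follow from Lemma 1(c). Indeed $Q(z_q)=\frac12\int R[u_q,u_q]\,dt+o(1)$, the integral lies in $P$, and $\mu R(t)$ is uniformly positive definite for $\mu\in P^+$.

**5. A geometric form of the hypothesis.** In §§5–9 we suppose that $(S_\kappa)$ holds with multipliers positive on a fixed compact set $\Sigma\supset\Sigma_0$. For Theorems I and II we take $\Sigma=\Sigma_0$.

A formal variation which is feasible through an order $k-1\ge l$ can be *completed* to an admissible one. We add elements of $X$ successively to $w_k,w_{k+1},\dots$, removing failures for as long as they are removable. This changes neither $l$ nor $\nu$, and it leaves $L_1,\dots,L_k$ unchanged for all Clebsch multipliers.

Completing $sz$, where $z\in X$, $z\ne0$ and $\Psi'(0)z=0$, we see that admissible variations exist. Hence some Clebsch multipliers $\mu^*$ are positive on $\Sigma$, and (4.2)–(4.4) apply.

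Call a real series $b(s)=b_1s+b_2s^2+\cdots$ *non-negative* if it is zero or its first nonzero coefficient is positive.

LEMMA 3. *For every formal variation and every non-negative $b(s)$, the series $\Psi(w(s))+b(s)e_0$ has a nonzero coefficient of order at most $N$. The first such coefficient is not in $-P$.*

If all these coefficients vanish, the variation never fails and so is admissible. But then $L=-\lambda^0b$ through order $N$, contrary to $(S_\kappa)$.

Suppose the first nonzero coefficient is $a\in-P$, of order $k$. The variation is feasible through order $k-1$. For all Clebsch multipliers $\mu\in P^+$ we have $L=-\lambda^0b+(\mu a)s^k$ through order $k$, and $\mu a<0$. So $L_1,\dots,L_k$ are not all zero, and the first nonzero one is negative. Since $L_1=\dots=L_l=0$, we have $k>l$. The completed variation now contradicts our hypothesis, and the lemma is proved.

Let $\hat\Psi$ be the Taylor polynomial of $\Psi$ of degree $\kappa$, or $\Psi$ itself if $\kappa=\omega$. With a new real parameter $\beta$ put

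$$G=\hat\Psi+\beta^2e_0.$$

Until the end of §8 we count $\beta$ among the components of $\alpha$. We write $X,H$ for the enlarged spaces and $Q$ for the quadratic part of $G$. The map $G$ is analytic and satisfies Lemma 1, (4.3) and (4.4), with the same $R$. Moreover:

(5.1) *Along every formal variation, $G$ has a nonzero coefficient of order at most $2\nu$, and the first such coefficient is not in $-P$.*

This is Lemma 3 with $b=\beta^2$, unless $\beta$ alone varies. In that case the coefficient is a positive multiple of $e_0$, and $e_0\notin-P$ because $\mu^*e_0\ge0$.

**6. Three lemmas on analytic families.** We use the following known results on real analytic functions near a point $v_0$ of a finite-dimensional space⁽⁶⁾.

*Curve selection.* If $v_0$ is in the closure of a set defined by finitely many analytic equations and inequalities, there is an analytic arc $v(s)$ with $v(0)=v_0$ which lies in the set for small $s>0$.

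*Resolution.* If an analytic function is not identically zero, there is a proper analytic map of a manifold onto a neighborhood of $v_0$ under which the function becomes, locally, a monomial times a nonvanishing function.

*Łojasiewicz's inequality.* If the zeros of $a_1$ are zeros of $a_2$, then $|a_1|\ge c|a_2|^k$ near $v_0$ for some $c,k>0$.

Call a sequence $x_q$ in $X$ *tame* if $x_q=\chi(v_q)$, where $v_q\to v_0$ in a finite-dimensional space, $\chi$ is an analytic map into $X$, and $\chi(v_0)=0$. A tame sequence remains tame if we add to it a null sequence from a fixed finite-dimensional subspace of $X$. We pass to subsequences without change of notation.

LEMMA 4. *Let $\chi$ be an analytic map of a neighborhood of $v_0$ into $X$. If $v_q\to v_0$ and $\chi(v_q)\neq0$, then a subsequence of $\chi(v_q)/\|\chi(v_q)\|$ converges in $X$. Consequently $\|\chi\|_\infty\le C\|\chi\|$ near $v_0$.*

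Resolve the analytic function $\|\chi\|^2$ and lift the $v_q$. By properness we may suppose that the lifted points converge. In coordinates $\tau$ centered at their limit, $\|\chi\|^2$ is a monomial $\tau^{2I}$ times a positive function; the exponents are even because $\|\chi\|^2\ge0$.

If $I_1>0$, then $\chi$ vanishes on $\tau_1=0$, so its power series is divisible by $\tau_1$. Repeating the argument gives $\chi=\tau^I\chi_1$, with $\chi_1$ analytic into $X$ and $\chi_1(0)\ne0$. A subsequence of the normalized vectors therefore tends to $\pm\chi_1(0)/\|\chi_1(0)\|$, as asserted.

LEMMA 5. *For a subsequence of any tame sequence $x_q$ there is a finite-dimensional subspace $Z\subset X$ with the following property. For each bounded sequence $\zeta_q$ in $H$ there is a bounded sequence $z_q$ in $Z$ with $G'(x_q)z_q=G'(x_q)\zeta_q$. If $\zeta_q\rightharpoonup0$, then $z_q\to0$.*

We may suppose that the span of the components of $\nabla G(x_q)$ has constant dimension. Choose an orthonormal basis $E_q^i$ of it. Each $E^i_q$ is a positive multiple of $\mu_q^i\nabla G(\chi(v_q))$, with unit vectors $\mu^i_q$ which we may suppose convergent. Lemma 4, applied to $(v,\mu)\mapsto\mu\nabla G(\chi(v))$, allows us to suppose that $E_q^i\to E^i$ in $X$.

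Let $Z$ be the span of the $E^i$, and solve $\langle z_q,E_q^i\rangle=\langle\zeta_q,E_q^i\rangle$ for $z_q\in Z$. The matrix of this system tends to the identity. The right members are bounded, and they tend to zero if $\zeta_q\rightharpoonup0$. This proves the lemma.

The next lemma is the classical reduction, with the multiplier as a parameter.

LEMMA 6. *Let $K\subset P^+$ be compact. There are a finite-dimensional subspace $V\subset X$, with orthogonal projection $\Pi$, and an analytic map $\Phi(v,\mu)$ of a neighborhood of $\{0\}\times K$ in $V\times\mathbb R^d$ into $X$, such that*

$$\Phi(0,\mu)=0,\qquad\Pi\Phi(v,\mu)=v,\qquad\mu\nabla G(\Phi(v,\mu))\in V.\tag{6.1}$$

*If $\|w\|_\infty$ is small, $\mu\in K$ and $x=\Phi(\Pi w,\mu)$, then*

$$\mu G(w)\ge\mu G(x)+c\|w-x\|^2,\qquad \|w-x\|\le C\|\mu\nabla G(w)\|.\tag{6.2}$$

Let $V$ contain the components of $\nabla G(0)$ and all vectors with $u=0$. Since $\mathcal C$ is compact and $X$ is dense in $H$, we can enlarge $V$ until $\mathcal C$ has arbitrarily small norm on $W=V^\perp$. By Lemma 1 we can thus arrange that

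$$\mu G''(w)[z,z]\ge2c\|z\|^2\qquad(z\in W,\ \mu\in K,\ \|w\|_\infty\text{ small}).\tag{6.3}$$

Consider the equation $(I-\Pi)\mu\nabla G(v+z)=0$ for $z\in W\cap X$. It holds at $v=z=0$ for every $\mu$. For $\mu\in K$ its derivative in $z$ is an isomorphism of $W$, by (6.3), and hence of $W\cap X$, by (4.4). The analytic implicit function theorem, with local uniqueness and the compactness of $K$, gives $\Phi=v+z$.

Now $w-x\in W$ and $\mu G'(x)(w-x)=0$. Integrating (6.3) along the segment from $x$ to $w$, twice and once respectively, gives the two inequalities (6.2).

⁽⁶⁾ E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988), 5–42; S. Łojasiewicz, *Sur la géométrie semi- et sous-analytique*, Ann. Inst. Fourier 43 (1993), 1575–1595. The resolution theorem is due to Hironaka.

**7. The principal lemma.** We now pass from formal variations to a full neighborhood.

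LEMMA 7. *There is a $\delta>0$ such that $\operatorname{dist}(G(w),-P)>\delta|G(w)|$ whenever $0<\|w\|_\infty<\delta$.*

Call a sequence $w_q$ *bad* if $w_q\neq0$, $w_q\to0$ in $X$, and $\operatorname{dist}(G(w_q),-P)\le\epsilon_q|G(w_q)|$ with $\epsilon_q\to0$. We must show that there is no bad sequence. We begin with a special case.

(7.1) *No tame sequence is bad.*

Otherwise we could write $G(\chi(v_q))=\tau_qa_q$, where $\tau_q\ge0$, $\tau_q\to0$ and $a_q\to a_0\in-P$, $a_0\ne0$. (If $G$ vanishes along the sequence, take $\tau_q=0$.) Apply curve selection at $(v_0,0,a_0)$ to the set of $(v,\tau,a)$ with

$$\|\chi(v)\|^2>0,\qquad G(\chi(v))=\tau a,\qquad\tau\ge0.$$

Along the variation $\chi(v(s))$ so obtained, $G$ either vanishes identically or has a positive multiple of $a_0$ as its first nonzero coefficient. This contradicts (5.1).

Now let $w_q$ be any bad sequence. Choose an orthonormal basis $e_q^1,\dots,e_q^d$ of $\mathbb R^d$ for which the gradients $e_q^i\nabla G(w_q)$ are mutually orthogonal in $H$, with norms $\rho_q^1\ge\dots\ge\rho_q^d$. These norms are the singular values of $G'(w_q)$. We may suppose that $e_q^i\to e^i$. Let $j$ be the least index for which the span of $e^1,\dots,e^j$ contains a nonzero vector $\gamma'\in P$, and put $\rho_q=\rho_q^j$.

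This choice has two consequences. First, by (4.2), some $\mu\in P^+$ is orthogonal to $e^1,\dots,e^{j-1}$. The vectors $\mu_q=\sum_{i\ge j}(\mu\cdot e^i)e_q^i$ tend to $\mu$, and

$$\|\mu_q\nabla G(w_q)\|\le|\mu|\rho_q.\tag{7.2}$$

Second, if $\rho_q>0$, the vectors $\zeta_q=\rho_q\sum_{i\le j}(\gamma'\cdot e^i)(\rho_q^i)^{-2}e_q^i\nabla G(w_q)$ satisfy

$$\|\zeta_q\|\le|\gamma'|,\qquad G'(w_q)\zeta_q=\rho_q(\gamma'+o(1)).\tag{7.3}$$

It follows that $\rho_q\to0$. Otherwise (7.3) would put $\gamma'$ in the range of $G'(0)$, and a variation $sz$ with $G'(0)z=-\gamma'$ would contradict (5.1).

Apply Lemma 6 to a small closed ball about $\mu$, and put $x_q=\Phi(\Pi w_q,\mu_q)$. This sequence is tame; write it as $\chi(v_q)$. By (6.2) and (7.2),

$$\|w_q-x_q\|\le C\rho_q.$$

By (7.1) we may therefore suppose that $\rho_q>0$. We may further suppose that

$$\eta_q=(w_q-x_q)/\rho_q\rightharpoonup\eta\ \text{ in }H,\qquad Q(\eta_q-\eta)\to\gamma.$$

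Then $Q(\eta_q)\to Q(\eta)+\gamma$, and $\gamma\in P$ by (4.3). Lemma 5 gives $z_q\to0$ in a finite-dimensional space $Z\subset X$, with $G'(x_q)(\eta+z_q)=G'(x_q)\eta_q$.

Consider the analytic function of finitely many variables

$$\Theta(v,\rho,z)=G(\chi(v))+\rho\,G'(\chi(v))(\eta+z)+\rho^2Q(\eta)\qquad(z\in Z).$$

By Taylor's formula and Lemma 1(b), its values $\Theta_q=\Theta(v_q,\rho_q,z_q)$ satisfy

$$\Theta_q=G(w_q)-\rho_q^2\gamma+o(\rho_q^2).\tag{7.4}$$

Let $(v(s),\rho(s),z(s))$ be an analytic arc issuing from $(v_0,0,0)$, and let $\rho(s)$ vanish to the finite order $i$. The series

$$\chi(v(s))+\rho(s)(\eta+z(s))\tag{7.5}$$

has $\nu=i$ if $\eta\notin X$, and $\nu=\infty$ otherwise. Through order $2i$ the coefficients of $G$ along (7.5) are those of $\Theta$ along the arc, since every omitted term has order greater than $2i$.

**8. The two cases.** After passage to a subsequence, one of the following cases occurs.

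*Case I. There is a $c>0$ such that $|\Theta_q|\ge c\rho_q^2$.*

By (7.4), $|G(w_q)|\le C|\Theta_q|$. The sequence $w_q$ is bad and $\gamma$ lies in the convex cone $P$, so (7.4) also gives $\operatorname{dist}(\Theta_q,-P)=o(|\Theta_q|)$. We may thus suppose that $\Theta_q/|\Theta_q|\to a_0\in-P$. Apply curve selection at $(v_0,0,0,0,a_0)$ to the set of $(v,\rho,z,\tau,a)$ with

$$\rho>0,\qquad\tau\ge c\rho^2,\qquad\Theta(v,\rho,z)=\tau a.$$

Along the resulting variation (7.5), the first nonzero coefficient of $G$ has order at most $2i$ and is a positive multiple of $a_0$. This contradicts (5.1).

*Case II. $\Theta_q=o(\rho_q^2)$.*

By (7.4), $G(w_q)/\rho_q^2\to\gamma$. Since the sequence is bad, $\gamma\in P\cap-P$. Thus $\gamma=0$, and $\eta_q\to\eta$ strongly in $H$ by (4.3).

Apply curve selection to the conditions $\rho>0$, $\Theta=\rho^2a$, at $a=0$. We obtain a series (7.5) along which all coefficients of $G$ through order $2i$ vanish. If $\eta\notin X$, this contradicts (5.1). Hence $\eta\in X$.

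The sequence $x_q'=x_q+\rho_q(\eta+z_q)$ is therefore tame, and

$$G(x_q')=\Theta_q+o(\rho_q^2)=o(\rho_q^2),\qquad\|x_q'-w_q\|=o(\rho_q).$$

By Lemma 1(b), (7.3) remains true with $x_q'$ in place of $w_q$. Lemma 5 then supplies a bounded sequence $z_q'$, in a finite-dimensional subspace of $X$, with $G'(x_q')z_q'=\rho_q(\gamma'+o(1))$. Let $\tau_q>0$ tend to zero so slowly that $G(x_q')=o(\tau_q\rho_q^2)$. Then

$$G(x_q'-\tau_q\rho_qz_q')=-\tau_q\rho_q^2(\gamma'+o(1)).$$

The sequence $x_q'-\tau_q\rho_qz_q'$ is thus both tame and bad, contrary to (7.1). Lemma 7 is established.

**9. Proof of sufficiency.** Normalize $\mu^*$ to have length one, and let

$$K=\{\mu'+\tfrac12\delta\mu^*:\ |\mu'|\le1,\ \mu'\ge0\text{ on }P\}.$$

This is a compact convex subset of $P^+$. The maximum of $\mu'a$ over the indicated $\mu'$ is $\operatorname{dist}(a,-P)$. Lemma 7 therefore gives $\max_{\mu\in K}\mu G(x)\ge\frac12\delta|G(x)|$ for small $\|x\|_\infty$.

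Apply Lemma 6 to $K$. By (6.1), the function $\mu\mapsto\mu G(\Phi(v,\mu))$ has gradient $G(\Phi(v,\mu))$. Let $\mu$ maximize this function on $K$, and put $x=\Phi(v,\mu)$. Since $K$ is convex, $(\tilde\mu-\mu)G(x)\le0$ for all $\tilde\mu\in K$. Hence $\mu G(x)\ge\frac12\delta|G(x)|$.

We now display $\beta$ separately again, and write $\bar x$ for $x$ with its $\beta$-component deleted. Taking $v=\Pi(w,\beta)$, we obtain from (6.2)

$$\mu G(w,\beta)\ge c\big(|G(x)|+\|w-\bar x\|^2\big).\tag{9.1}$$

We assert that for $x=\Phi(v,\mu)$, with $v$ small and $\mu\in K$,

$$\|\bar x\|_\infty\le C\|\bar x\|,\qquad|G(x)|\ge c\|\bar x\|^\kappa.\tag{9.2}$$

In the analytic case $\kappa$ here denotes some sufficiently large integer. By compactness it suffices to work near one point of $\{0\}\times K$. The first inequality is Lemma 4. In the analytic case the second is Łojasiewicz's inequality for $|G(x)|^2$ and $\|\bar x\|^2$, since $G$ vanishes only at the origin.

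If the second inequality were false in the case of finite $\kappa$, we could apply curve selection to the conditions $\|\bar x\|^2>0$, $|G(x)|^2=\tau\|\bar x\|^{2\kappa}$, at $\tau=0$. We would obtain a variation $w(s)$ with coefficients in $X$, and a series $\beta(s)$, along which $G$ vanishes through order $\kappa l$. This contradicts Lemma 3.

For finite $\kappa$ it remains to estimate $D=\Psi-\hat\Psi$. By Lemma 1(a) and the first inequality (9.2),

$$D(\bar x)=o(\|\bar x\|^\kappa),\qquad\|\nabla D(\bar x)\|=o(\|\bar x\|^{\kappa-1}).$$

By Lemma 1(b), $D''$ tends to zero at the origin as a form on $H$. Expanding about $\bar x$ and using $2\kappa-2\ge\kappa$, we find

$$D(w)=o\big(\|\bar x\|^\kappa+\|w-\bar x\|^2\big)\qquad\text{as }\|w\|_\infty+|\beta|\to0.$$

This error is absorbed by the right member of (9.1).

Let $\mathcal K$ be the compact set described by $\bar x$ as $v$ ranges over a small closed ball and $\mu$ over $K$. Since $\|w\|^\kappa\le C(\|\bar x\|^\kappa+\|w-\bar x\|^2)$, we conclude that

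$$\max_{\mu\in K}\mu(\Psi(w)+be_0)\ge c\big(\|w\|^\kappa+\operatorname{dist}_H(w,\mathcal K)^2\big)\tag{9.3}$$

for small $\|w\|_\infty$ and small $b\ge0$. The choice $b=\max(J_0-J,0)$ gives (3.4).

**10. Proof of necessity.** We no longer assume $(S_\kappa)$. In this section $P$ is the cone generated by $\Sigma_0$.

LEMMA 8. *Suppose that $\sigma(w)\ge c\operatorname{dist}_H(w,\mathcal K)^2$ near the origin of $X$, with $\mathcal K$ compact. Then the convex hull of $\Sigma_0$ does not contain the origin. Moreover there is a $\delta>0$ such that*

$$\operatorname{dist}(a,-P)\ge\delta|a|\tag{10.1}$$

*whenever $a=\Psi(w)+be_0$ with $\|w\|_\infty$ and $b\ge0$ small.*

Write a point of the convex hull as a convex combination $\gamma=\sum_{j=0}^dc_j\,\frac12R(t_j)[\xi_j,\xi_j]$. Choose disjoint intervals $I_j\subset[0,1]$ of length $\tau$, each within distance $O(\tau)$ of $t_j$. Let $z_q=(0,0,u_q)$, where

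$$u_q(t)=\rho(c_j/\tau)^{1/2}\xi_j\operatorname{sgn}\sin qt\quad\text{on }I_j,$$

and $u_q=0$ elsewhere. Then $z_q\rightharpoonup0$, $\|z_q\|=\rho$ and $\|z_q\|_\infty\le\rho\tau^{-1/2}$.

Fix $\tau$, independently of $\gamma$, so small that $|\lim Q(z_q)-\rho^2\gamma|\le c\rho^2/4$. If $\|w\|_\infty$ and $\rho$ are small, then $\Psi(w+z_q)$ differs from $\Psi(w)+\Psi'(w)z_q+Q(z_q)$ by at most $c\rho^2/4$. Here $\Psi'(w)z_q\to0$. Since $\mathcal K$ is compact, $\liminf\operatorname{dist}_H(w+z_q,\mathcal K)\ge\rho$. Consequently

$$|\Psi(w)+be_0+\rho^2\gamma|\ge c\rho^2/2\qquad(b\ge0).$$

Taking $w=0$ and $b=0$ shows that $\gamma\ne0$. The inequality also gives $|a+\gamma'|\ge c'|\gamma'|$, with a fixed $c'>0$, for every small $\gamma'\in P$. Take for $-\gamma'$ the point of $-P$ nearest to $a$; it satisfies $|\gamma'|\le|a|$. Then $|a|\le(1+1/c')|a+\gamma'|$, which proves the lemma.

Now let $\kappa$ be finite and assume (3.4). Let $w(s)$ be a formal variation and $b(s)$ a non-negative series. We prove two statements.

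(10.2) *If the coefficients of $\Psi(w(s))+b(s)e_0$ vanish below an order $k\le N$, then the coefficient $a$ of order $k$ satisfies (10.1).*

Truncate both series at order $k$. If all the $w_j$ are in $X$, then $\Psi(w(s))+b(s)e_0=as^k+o(s^k)$, because $k\le\kappa l$, and Lemma 8 applies.

In general, the coefficients of order less than $2\nu$ are continuous affine functions of $(w_\nu,\dots,w_k)$, and $a$ is a continuous function of these variables. A dense linear subspace meets a closed affine subspace of finite codimension in a dense subset of the latter. We can therefore approximate $w_\nu,\dots,w_k$ by elements of $X$ without changing the coefficients of order less than $k$. Passing to the limit gives (10.2).

(10.3) *The coefficients of $\Psi(w(s))+b(s)e_0$ through order $N$ are not all zero.*

Suppose that they are. If $N<2\nu$, then $N=\kappa l$. The same approximation gives a polynomial arc in $X$, with $w_l\ne0$, along which $\sigma=o(s^{\kappa l})$. This contradicts (3.4).

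If $N=2\nu$, add an element $z\in H$ to $w_\nu$. The coefficients of order less than $2\nu$ change by finitely many linear functionals of $z$. These involve only the $w_j$ with $j<\nu$, so by Lemma 1(a) they are inner products with elements of $X$. Let $H_0$ be their common null space. The coefficient of order $2\nu$ becomes $\Lambda z+Q(z)$, where

$$\Lambda z=\Psi''(0)[w_\nu,z]+\Lambda_0z,$$

and the components of $\Lambda_0$ are again inner products with elements of $X$.

For $z\in H_0$ apply (10.2) with $\tau z$ in place of $z$, and let $\tau\downarrow0$. We find that $\Lambda z$ satisfies (10.1). The subspace $\Lambda H_0$ therefore meets $P$ only at the origin, and by (4.2) some $\mu\in P^+$ annihilates it. So $\mu\Lambda$ is a linear combination of the functionals defining $H_0$, and hence $\mu D\nabla\Psi(0)w_\nu\in X$. By (4.4), $w_\nu\in X$. This contradicts the definition of $\nu$ and proves (10.3).

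Finally let $w(s)$ be admissible. It fails at some order $k\le N$, since otherwise $b=-\sum_{j\le N}\Delta_js^j$ would contradict (10.3). We know that $k>l$. Put $b=-\sum_{j<k}\Delta_js^j$, and let

$$\Gamma=\Psi'(0)X+[0,\infty)e_0\quad\text{if }b=0,\qquad\Gamma=\Psi'(0)X+\mathbb Re_0\quad\text{if }b\ne0.$$

The failure is not removable, so $-\Psi_k\notin\Gamma$. Hence some $\mu''$ is non-negative on $\Gamma$ and positive at $\Psi_k$.

Changing $w_k$ and $b_k$ in (10.2), we see that (10.1) holds on $\Psi_k+\Gamma$. By homogeneity and continuity it holds on the polyhedral cone $\Gamma+[0,\infty)\Psi_k$. This cone is therefore disjoint from the convex hull of $-\Sigma_0$, and some $\mu'\in P^+$ is non-negative on it.

For small $\epsilon>0$ the vector $\mu=\mu'+\epsilon\mu''$ lies in $P^+$ and is non-negative on $\Gamma$. Thus $\mu\Psi'(0)=0$ and $\mu_0\ge0$, with $\mu_0=0$ if $b\ne0$. By Lemma 2 it defines Clebsch multipliers, and $L_1=\dots=L_{k-1}=0$, $L_k>0$. This proves $(S_\kappa)$ and completes the proof of Theorem I.

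In Theorem II, (c) implies (a) by the definitions, and it implies (b) by Theorem I. From (a), §9 gives (3.4) with a finite exponent, and hence (c). If (b) holds, properness shows that $G$ has an isolated zero at the origin. With Lemma 8 this gives the conclusion of Lemma 7. In the analytic case §9 used only that conclusion and the existence of a vector $\mu^*\in P^+$. So (c) follows again, and Theorem II is proved.

**11. Strong minima.** For Theorem III we separate the small and the large changes of slope, as is customary in the second order theory⁽³⁾. With $p$ and $h_u$ evaluated along $y_0$, define $\mathcal E(t,r)\in\mathbb R^d$ by requiring that, for all $\mu$,

$$\mu\mathcal E(t,r)=\mu_0[f(t,y_0,r)-f(t,y_0,\dot y_0)]+(p-h_uB)(r-\dot y_0).$$

For Clebsch multipliers this is the Weierstrass function on $\Omega_0$. If $r=g(t,y_0,u)$, then $\mathcal E=\frac12R[u,u]+o(|u|^2)$ uniformly in $t$.

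Let $\Sigma$ be the union of $\Sigma_0$ with the closure of the set of vectors $\mathcal E(t,r)/|r-\dot y_0(t)|^2$, where $(t,r)\in\Omega_0$ and $r\ne\dot y_0(t)$. The limits of these vectors as $r-\dot y_0\to0$ are positive multiples of points of $\Sigma_0$. So $\Sigma$ is compact, and the multipliers of Theorem III are positive on it. Therefore (9.3) holds with a compact set $K$ of vectors positive on $\Sigma$.

Suppose that admissible sets $(y_q,\alpha_q)\ne(y_0,\alpha_0)$, with elements in $\Omega$, converge uniformly to $(y_0,\alpha_0)$, and that $b_q=J_0-J(y_q,\alpha_q)\ge0$. By compactness, the distance of $(t,\dot y_q(t))$ from $\Omega_0$ tends to zero uniformly outside a null set. For the Clebsch multipliers $\mu^*$, integration by parts gives

$$0\ge-\mu_0^*b_q=\int_0^1\mu^*\mathcal E(t,\dot y_q)\,dt+o(1).$$

Hence $\dot y_q\to\dot y_0$ in measure, and $b_q\to0$.

Fix a small $\epsilon>0$. Let $M_q$ be the set where $|\dot y_q-\dot y_0|>\epsilon$, and let $m_q\to0$ be its measure. For large $q$ we have $\mu\mathcal E(t,\dot y_q)\ge c_\epsilon>0$ almost everywhere on $M_q$, for all $\mu\in K$.

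Define $w_q$ by $\alpha_q$, $y_q(0)$ and the function $u_q$ equal to $B(\dot y_q-\dot y_0)$ outside $M_q$ and to zero on $M_q$. Then $\|w_q\|_\infty\le C\epsilon$ for large $q$, and $\|w_q\|\to0$. Let $\tilde y_q$ be the arc determined by $w_q$. Gronwall's inequality gives $\max|y_q-\tilde y_q|\le Cm_q$. For every $\mu$,

$$\mu(-b_qe_0-\Psi(w_q))=\int_0^1\Big\{\mu_0\big[f(t,y_q,\dot y_q)-f(t,\tilde y_q,\dot{\tilde y}_q)\big]+\frac d{dt}\big[p\,(y_q-\tilde y_q)\big]\Big\}dt.$$

Outside $M_q$ the integrand is $h(t,y_q,u_q)-h(t,\tilde y_q,u_q)-h_y(t,y_0,0)(y_q-\tilde y_q)$. This is bounded by $Cm_q(|u_q|+o(1))$, so its integral is $o(m_q)$. On $M_q$ the integrand is $\mu\mathcal E(t,\dot y_q)+h_uB(\dot y_q-\dot y_0)+o(1)$, uniformly.

By (4.1), the integral of $h_uB(\dot y_q-\dot y_0)$ over $M_q$ is the product of $\mu$ with a vector of length $O(m_q)$ in the range of $\Psi'(0)$. Write this vector as $\Psi'(0)z_q$, with $\|z_q\|_\infty\le Cm_q$. Lemma 1(b) gives $\Psi(w_q+z_q)=\Psi(w_q)+\Psi'(0)z_q+o(m_q)$. Therefore

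$$\Psi(w_q+z_q)+b_qe_0+\int_{M_q}\mathcal E(t,\dot y_q)\,dt=o(m_q).$$

Applying the vector $\mu\in K$ which attains the maximum in (9.3), we obtain

$$c\|w_q+z_q\|^\kappa+c_\epsilon m_q\le o(m_q).$$

For large $q$ this forces $m_q=0$, and then $z_q=w_q=0$. Thus $(y_q,\alpha_q)=(y_0,\alpha_0)$, a contradiction. Theorem III is proved.

**12. The second order and the parametric form.** Let $\kappa=2$, so that $N=2l$. An admissible formal variation is feasible through order $l$, so $w_l$ satisfies the linearized end conditions. For all Clebsch multipliers, $L_k=0$ when $k<2l$, and $L_{2l}=\mu Q(w_l)$.

Conversely, if $z\ne0$ satisfies the linearized end conditions, one of $\pm sz$ is feasible through order one and can be completed. By Lemma 2, then, $(S_2)$ is precisely McShane's hypothesis for the problem of §2.

Consider now his parametric problem, in which $f$ and $\phi$ are independent of $t$ and positively homogeneous of degree one in $r$. Represent the reference curve on $[0,1]$ with constant speed $\ell_0$. Adjoin a variable $\ell$, with its end values as two new parameters, and the equations

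$$|\dot y|=\ell,\qquad\dot\ell=0.$$

The rank condition persists, since $\phi_r\dot y_0=0$ by homogeneity. On a curve in a first order $\epsilon$-neighborhood of the reference curve, the change to constant speed has derivative $1+O(\epsilon)$. Since $\dot y_0$ is uniformly continuous, the new representation is still near $y_0$ in $W^{1,\infty}$. Proper weak minima in the two problems therefore coincide. Theorems I and II apply to the parametric problem in this normalization.

Under the hypotheses of McShane's Theorem I, give the new equations zero multipliers. Conditions (3.1) and (3.2) then hold, and the second variation is unchanged. A solution of the new linearized equations has $\dot y_0\cdot\dot\eta$ constant. If it is essentially null in his sense, then $\eta=\rho\dot y_0$ with $\rho(0)=\rho(1)=0$. As $\dot y_0\cdot\dot\eta=\ell_0^2\dot\rho$, the whole variation then vanishes. His hypotheses thus imply $(S_2)$, and his theorem is contained in Theorem I.

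**13. A corollary.** For a normal arc the requirement involving a compact set can be dropped.

COROLLARY. *Let the data be analytic, let the linearized end conditions map $X$ onto $\mathbb R^{2n}$, and let Clebsch multipliers exist. Then $(S_\omega)$ is necessary and sufficient for a proper weak relative minimum.*

Sufficiency is in Theorem II. For necessity it is enough, as at the end of §10, to prove the conclusion of Lemma 8. The multipliers $\mu$ lie in $P^+$, and $\mu_0>0$ by normality.

Suppose $w_q\to0$ in $X$, $b_q\ge0$, and $a_q=\Psi(w_q)+b_qe_0\neq0$ satisfies $a_q/|a_q|\to a\in-P$. Then $\mu a<0$. By the implicit function theorem there are $z_q=O(|a_q|)$ in $X$ such that $w_q+z_q$ satisfies (2.2). Since $\mu\Psi'(0)=0$, for large $q$ we have

$$\mu_0(J-J_0)=\mu\Psi(w_q+z_q)\le\mu a_q+o(|a_q|)<0.$$

This contradicts minimality and proves the corollary.

**14. Two examples.** The first example requires both the fourth variation and multipliers that depend on the variation. For convenience the interval is $[0,\pi]$ and the unknowns $y,x$ are complex. With a constant $A>1$, minimize

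$$J=\int_0^\pi(|\dot y|^2-|y|^2-|y|^4)\,dt$$

subject to $\dot x=\dot y^2-y^2-Ay^4$ and to the vanishing of $y$ and $x$ at both ends. The reference arc is zero. The Clebsch multipliers are, up to a positive factor, $\lambda^0=1$ and a complex constant $\lambda$ with $|\lambda|<1$. They satisfy the strict Weierstrass condition on every compact set.

Write $y=\xi\sin t+z$, where $z$ vanishes at the ends and is orthogonal to $\sin t$. Then

$$L=D_\lambda(z)-\int_0^\pi\big(|y|^4+A\operatorname{Re}\bar\lambda y^4\big)dt,\qquad D_\lambda(z)=\int_0^\pi\big(|\dot z|^2-|z|^2+\operatorname{Re}\bar\lambda(\dot z^2-z^2)\big)dt.$$

Here $D_\lambda(z)\ge(1-|\lambda|)D_0(z)>0$ for $z\ne0$. The second variation vanishes on $\xi\sin t$ for all multipliers, so $(S_2)$ is false.

To verify $(S_4)$, suppose first that all coefficients of $y(s)$ vanish at the ends. Let $i$ and $j$ be the orders of $\xi(s)$ and $z(s)$, and put $k'=\min(2j,4i)$. Then $k'\le N$, and all variations of lower order vanish for all multipliers. If $j<2i$, take $\lambda=0$; then $L_{k'}=D_0(z_j)>0$. Otherwise take $\lambda=-\tau\xi_i^4/|\xi_i|^4$, with $1/A<\tau<1$. Then

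$$L_{k'}=D_\lambda(z_{2i})+\tfrac{3\pi}8(A\tau-1)|\xi_i|^4>0.$$

Now take any admissible variation. If it does not fail, its coefficients through order $N$ vanish at the ends, and the computation applies. If it fails at $k$, we make the coefficients of $y$ of order at least $k$ vanish at the ends by adding affine functions of $t$. This does not change $L_1,\dots,L_k$. Also $k\ge k'$, since a failure at which $L_k$ vanishes for all solutions of (3.1) is removable. Thus $(S_4)$ holds, and Theorems I and III apply.

No single choice of multipliers suffices. For each $\lambda$, the admissible variation $s\xi\sin t$ has $L_4<0$ for a suitable $\xi$.

The reference arc is not isolated. For $y=\xi\sin t+\xi^2\zeta\sin2t$ with $\xi\ne0$, the end condition on $x$ reduces to $4\zeta^2-A+O(\xi)=0$. This has a holomorphic solution $\zeta(\xi)$, along which

$$J=\tfrac{3\pi}8(A-1)|\xi|^4+o(|\xi|^4).$$

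The exponent four is therefore exact. The same formula shows that the minimum is lost when $0<A<1$.

The second example shows that coefficients outside $X$ cannot be omitted from $(S_\kappa)$, even for polynomial data. With real unknowns, minimize

$$\int_0^1\big[(t\dot y-\tfrac34y)^2-\dot y^4\big]dt$$

subject to $\dot x=\dot y^2$, $y(0)=x(0)=0$, $y(1)=\alpha$ and $x(1)=2\alpha^2$. At the zero arc, $\lambda^0=1$ and any constant $\lambda>0$ are Clebsch multipliers. Half the second variation is

$$\int_0^1(t\dot\eta-\tfrac34\eta)^2dt+\lambda\Big(\int_0^1\dot\eta^2dt-2\eta(1)^2\Big).$$

The first integral vanishes only on the multiples of $t^{3/4}$. For each nonzero Lipschitzian $\eta$, a small $\lambda$ therefore makes the expression positive. So the requirement in $(S_\kappa)$ is met by all admissible variations with coefficients in $X$.

Nevertheless there is no weak minimum. Given $\epsilon>0$, take $\tau$ small and define $\alpha>0$ by

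$$\epsilon^2\tau+\tfrac98\alpha^2(1-\tau^{1/2})=2\alpha^2,$$

so that $\alpha\le2\epsilon\tau^{1/2}$. Let $y=\alpha t^{3/4}$ on $[\tau,1]$, and join the origin to $(\tau,\alpha\tau^{3/4})$ by two segments of slopes $\epsilon$ and $-\epsilon$. The resulting set is admissible, $|\dot y|\le\epsilon$, and

$$J\le\tfrac43\epsilon^2\tau^3-\epsilon^4\tau<0.$$
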